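# Robust Reinforcement Learning without a Vanishing Minimal Value: The Exact Price of Support Shift and a Fallback Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under total-variation (TV) ambiguity, the worst-case environment can send an agent to states that training never reaches. Lu, Zhong, Zhang and Blanchet showed that this forces linear regret in general, and that $\sqrt K$ regret over $K$ episodes is possible when the smallest optimal robust value is zero. We determine how far that assumption can be weakened. The minimal value need not vanish and need not be known. It suffices to know a *fallback*, meaning one policy that attains it.

For every tabular robust MDP with $S$ states, $A$ actions, horizon $H$ and radius $\rho$, and for every input policy $\pi^0$, our algorithm has expected regret at most
$$K\,\Gamma(\pi^0)+\widetilde O\big(\min\{H,\rho^{-1}\}^4\sqrt{SAK}\big),\qquad \Gamma(\pi^0)\le \min_s V_1^\star(s)-\min_s V_1^{\pi^0}(s).$$
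No coverage is assumed. A lower bound shows that the linear term is exact: for every model class that places no restriction on where training starts, the best randomized choice of $\pi^0$ attains the minimax regret per episode. Such a class has $\sqrt K$ regret if it has a common fallback, and linear regret otherwise. Finally, reachability cannot replace a fallback. If every state can be reached with probability $\lambda$, the minimax regret for large $K$ is $\widetilde\Theta\big((\min\{1,\rho H\}^2H^4SA/\lambda)^{1/3}K^{2/3}\big)$ when $A\ge S\ge4$, $H\ge 6$ and $\rho\le1/2$.

## 1 Introduction

In robust reinforcement learning (RL), a policy is trained in one environment and judged in the worst environment nearby. When data come only from interaction, the learner may be judged at states it has never seen. Lu et al. (2024) named this the curse of support shift and proved that it causes linear regret under TV ambiguity. They obtained $\sqrt K$ regret under the *vanishing minimal value* assumption, $\min_sV_1^\star(s)=0$.

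That assumption requires a state from which even the best policy earns the lowest reward in the whole model. Consider a firm that can idle, invest at a cost, or go bankrupt. Investing pays less in the short run than bankruptcy does. After rewards are rescaled to $[0,1]$, the bankrupt state has positive value and the assumption fails. This raises a question:

> *What is the least that a learner must know in order to overcome support shift?*

We answer it by separating robust regret into two parts. One can always be learned by interaction. The other depends only on a policy's smallest value at each step.

### 1.1 Contributions

Write $\bar H=\min\{H,\rho^{-1}\}$ and $\kappa=\min\{1,\rho H\}$.

**An algorithm that needs no assumption on the model.** Given any policy $\pi^0$, our algorithm has regret at most $K\Gamma(\pi^0)+\widetilde O(\bar H^4\sqrt{SAK})$ (Theorem 4.3). The *floor gap* $\Gamma(\pi^0)$ is zero if $\pi^0$ attains the minimal optimal value, however poorly it does from the initial state. Under a vanishing minimal value every policy qualifies. For the firm above, idling qualifies.

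**Exact hardness.** The linear term cannot be improved (Theorem 3.1). Among hypotheses that do not restrict where training starts, a common fallback is necessary and sufficient for sublinear regret (Corollary 4.4).

**Hardness when all states are reachable.** Without a fallback, $\sqrt K$ regret is impossible even if every state can be reached with probability one. We find the minimax rate, of order $K^{2/3}$, up to logarithms in all parameters (Theorems 3.3 and 5.1). The same construction raises the $\Omega(\rho HK)$ lower bound of Lu et al. by a factor $\bar H$, to the optimal $\Omega(\kappa HK)$.

We have not optimized the power of $\bar H$ in the $\sqrt K$ term. When the minimal value vanishes and $\rho$ is small, the bound of Lu et al. is smaller.

### 1.2 Related Works

**Online robust RL.** The vanishing minimal value generalizes the fail state of Panaganti et al. (2022). Conditions of this type also underlie the TV results of Liu and Xu (2024) and Ghosh et al. (2025, 2026).

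The closest alternative is due to He et al. (2025). They assume a bound $C_{vr}$, over all policies, on the ratio of worst-case to nominal visitation probabilities. This ratio is infinite as soon as one policy avoids, in training, a state that its worst case visits. Latham and Moharrami (2026) treat KL ambiguity under lower bounds on the transition probabilities. To our knowledge, no earlier sublinear guarantee for this TV model allows both a positive minimal value and unreachable worst-case states.

| Assumption | Source | Regret for large $K$ |
|---|---|---|
| none | Lu et al. | $\Omega(\rho HK)$ |
| vanishing minimal value | Lu et al. | $\widetilde O(\sqrt{\bar HH^2SAK})$ |
| bounded visitation ratio | He et al. | $\widetilde O(\sqrt{C_{vr}H^4S^3AK})$ |
| none | this work | $\Theta(\kappa HK)$ |
| known fallback | this work | $\widetilde O(\bar H^4\sqrt{SAK})$ |
| $\lambda$-reachability | this work | $\widetilde\Theta((\kappa^2H^4SA/\lambda)^{1/3}K^{2/3})$ |

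*Table 1. Results for TV robust sets. Our lower bounds in this table assume $A\ge S\ge4$, $H\ge6$ and $\rho\le1/2$.*

**Learning with a baseline.** Safe policy improvement reverts to a baseline where offline data are scarce (Ghavamzadeh et al., 2016; Laroche et al., 2019). Conservative exploration protects the cumulative return during training (Garcelon et al., 2020). Here the executed policies must remain good at every state, including unvisited ones, while they explore.

**Borrowed techniques.** The algorithm combines:

- two-sided certificates (Dann et al., 2019) and monotone lower bounds (Sidford et al., 2018);
- updates from recent samples (Strehl et al., 2006);
- clipped residuals (Simchowitz and Jamieson, 2019) and the $(1+1/H)$ recursion (Azar et al., 2017).

Our random threshold is a version of inverse-gap weighting (Abe and Long, 1999), with one draw shared by the whole episode. The lower bounds adapt apple tasting (Helmbold et al., 2000), costly observations in partial monitoring (Cesa-Bianchi et al., 2006), and the waiting states of Domingues et al. (2021). Appendix C uses the total-variance argument of Azar et al. (2013), whose robust forms appear in Shi et al. (2023) and Lu et al. (2024).

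### 1.3 Notations

For a measure $p$, write $pf=\sum_sp(s)f(s)$, and let $\mathbb V_p[f]$ be the variance when $p$ is a distribution. Put $x_+=\max\{x,0\}$ and $x\wedge y=\min\{x,y\}$. The letters $c,C$ denote positive absolute constants that may change between lines. The notation $\widetilde O$ hides logarithmic factors. Throughout, $K\ge2$.

## 2 Preliminaries

### 2.1 Robust MDPs and Interactive Data Collection

We use the model of Lu et al. (2024). A robust MDP (RMDP) has $S$ states, $A$ actions, horizon $H\ge2$, known rewards $R_h(s,a)\in[0,1]$, unknown nominal kernels $P_h(\cdot|s,a)$, and radius $\rho\in(0,1)$. Policies are Markov and may be stochastic. Robust values satisfy $V^\pi_{H+1}=0$ and
$$V_h^\pi(s)=\sum_a\pi_h(a|s)\Big[R_h(s,a)+\min_{p:\,D_{\rm TV}(p,P_h(\cdot|s,a))\le\rho}pV^\pi_{h+1}\Big],$$
where $D_{\rm TV}$ is half the $\ell_1$ distance. The optimal value $V^\star$ takes the maximum over $a$.

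In episode $k$, the learner chooses $\pi^k$ and runs it in the nominal environment from a fixed state $s_1$. Its regret is
$$\mathrm{Regret}(K)=\sum_{k=1}^K\big[V_1^\star(s_1)-V_1^{\pi^k}(s_1)\big].$$

Put $\gamma=1-\rho$ and $B_h=\sum_{j=0}^{H-h}\gamma^j\le\bar H$, with $B_{H+1}=0$. Summing $B_h-B_{h+1}+\rho B_{h+1}=1$ over $h$ gives
$$B_1+\rho\sum_{h=2}^HB_h=H.\tag{1}$$

### 2.2 Trimmed Values and the Floor Gap

For a distribution $p$, call a measure $q$ *admissible* if $0\le q\le p$ and $q$ has mass $\gamma$. For $f$ with values in $[0,H]$, define
$$T_pf=\min_{q\text{ admissible}}qf=\max_{\eta\in[0,H]}\{p(f\wedge\eta)-\rho\eta\}.\tag{2}$$
The two expressions agree. Indeed, $p(f\wedge\eta)\le qf+\rho\eta$ always holds, with equality when $q$ keeps the lowest $\gamma$-fraction of $f$ and $\eta$ is the corresponding quantile. The operator is monotone and satisfies $T_p(f+x)=T_pf+\gamma x$ for constants $x$. If $q$ attains $T_pg$, then
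$$T_pf-T_pg\le q(f-g)\le p(f-g)_+.\tag{3}$$

The TV ball around $p$ consists of the measures $q+\rho\nu$, with $q$ admissible and $\nu$ a distribution. So the worst-case expectation of $f$ is $T_pf+\rho\min f$. This is the standard TV dual (Iyengar, 2005; Lu et al., 2024).

Let $\mathcal T_hf(s,a)=R_h(s,a)+T_{P_h(\cdot|s,a)}f$. Define the *trimmed values* by $W_{H+1}^\pi=W_{H+1}^\star=0$ and
$$W_h^\pi(s)=\sum_a\pi_h(a|s)\,\mathcal T_hW^\pi_{h+1}(s,a),\qquad W_h^\star(s)=\max_a\mathcal T_hW^\star_{h+1}(s,a).$$
Then $0\le W_h^\pi\le W_h^\star\le B_h$. Let $\pi^\star$ be a deterministic greedy policy for $W^\star$. Define the *floors* $m_h^\pi=\min_sW_h^\pi(s)$ and $m_h^\star=\min_sW_h^\star(s)$, and the *floor gap*
$$\Gamma(\pi)=\rho\sum_{h=2}^H(m_h^\star-m_h^\pi)\in[0,\kappa H].$$

**Proposition 2.1 (Decomposition).** *For every policy $\pi$,*
$$V_1^\star(s_1)-V_1^\pi(s_1)=W_1^\star(s_1)-W_1^\pi(s_1)+\Gamma(\pi).\tag{4}$$
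*Moreover, $\Gamma(\pi)\le\min_sV_1^\star(s)-\min_sV_1^\pi(s)$, and $\Gamma(\pi)=0$ if and only if $\min_sV_2^\pi(s)=\min_sV_2^\star(s)$.*

*Proof.* If $V^\pi_{h+1}=W^\pi_{h+1}+x$ for a constant $x$, its worst-case expectation is $T_pW^\pi_{h+1}+\rho m^\pi_{h+1}+x$. Backward induction gives $V_h^\pi=W_h^\pi+\rho\sum_{j>h}m_j^\pi$, and likewise for $V^\star$. This proves (4). It also gives
$$\min_sV_h^\star(s)-\min_sV_h^\pi(s)=(m_h^\star-m_h^\pi)+\rho\sum_{j>h}(m_j^\star-m_j^\pi).$$
All terms on the right are nonnegative. Take $h=1$ and $h=2$. ∎

We call $\pi$ a **fallback** if $\Gamma(\pi)=0$.

## 3 Hardness Results: The Price of the Floor

### 3.1 The Unavoidable Linear Term

Let $\mathfrak M$ be any family of RMDPs that differ only in their kernels. Define
$$\Gamma^\star(\mathfrak M)=\inf_\mu\sup_{M\in\mathfrak M}\mathbb E_{\pi\sim\mu}\,\Gamma_M(\pi),$$
where $\mu$ ranges over distributions on policies.

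Form $\mathfrak M^+$ by adding to each model an absorbing state $o$ with reward $1$, and by allowing every initial state. Since $W_h^\pi(o)=B_h$, this changes no floor and no value at an original state. Call a hypothesis *start-free* if it is preserved by this operation. The vanishing minimal value and the fail-state condition are start-free. Coverage conditions are not.

**Theorem 3.1 (Linear lower bound).** *Every algorithm satisfies*
$$\sup_{M\in\mathfrak M^+}\mathbb E[\mathrm{Regret}(K)]\ge K\,\Gamma^\star(\mathfrak M).$$
*Moreover, $\Gamma^\star(\mathfrak M)=0$ if and only if one policy is a fallback for every $M\in\mathfrak M$.*

The proof is in Appendix A.1. The bound is elementary, and Section 4 shows that it is attained.

### 3.2 A Fallback Does Not Make Exploration Free

Under a vanishing minimal value, trying an action at a rarely visited state costs almost nothing. With a positive floor, the trial can cost a constant in every episode until that state is visited.

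Take $H=3$, $\rho\le1/2$, states $o,u,z$, and $s_1=o$.

- State $z$ is absorbing and pays $1/4$.
- State $o$ pays $1$ and stays put, except that at step $1$ it moves to $u$ with probability $\lambda$.
- At $u$, the action *idle* pays $1/4$ and leads to $z$. The action *invest* pays $0$ and leads to $o$ in model $M_+$ and to $z$ in model $M_-$.

Idling is a fallback in both models.

**Proposition 3.2 (Cost of testing an action).** *For $1/K\le\lambda\le1/2$, every algorithm has expected regret at least $\lambda K/16$ on $M_+$ or at least $\rho/(16\lambda)$ on $M_-$.*

The proof is in Appendix A.2. For $K\ge1/\rho$, the choice $\lambda=\sqrt{\rho/K}$ gives regret $\sqrt{\rho K}/16$, although one observation would identify the model. When $\lambda$ is of order $1/K$, a learner that plays an untested action until it has been tested incurs linear regret.

### 3.3 Reachability Does Not Replace a Fallback

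Call an RMDP **$\lambda$-reachable** if, for every $h\in\{2,\dots,H\}$ and every state $s$, some policy has $s_h=s$ with nominal probability at least $\lambda$.

**Theorem 3.3 (A $K^{2/3}$ lower bound).** *Let $A\ge S\ge4$, $H\ge6$, $\rho\le1/2$ and $\lambda\in(0,1]$. For every algorithm and every $K$, some $\lambda$-reachable RMDP has*
$$\mathbb E[\mathrm{Regret}(K)]\ge c\min\Big\{\kappa HK,\ \Big(\frac{\kappa^2H^4SA}{\lambda}\Big)^{1/3}K^{2/3}\Big\}.$$

The proof is in Appendix A.3. In the construction, good policies avoid the states that determine the floor. The learner must act well at those states, but can learn how only by visiting them at a loss. Letting $\lambda\to0$ gives the bound $\Omega(\kappa HK)$ in Table 1.

## 4 The Solvable Case, an Efficient Algorithm, and Its Analysis

### 4.1 Known Fallbacks

If the minimal value vanishes, Proposition 2.1 shows that every policy is a fallback. The next class has a fallback and a minimal value of order $H$.

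**Example 4.1 (An idle action).** Suppose that some action pays at least $r_0$ everywhere, and that some absorbing state pays exactly $r_0$ under all actions. Other rewards may be below $r_0$, and all other transitions are arbitrary. If $\pi^0$ always takes the idle action, then $W_h^{\pi^0}\ge r_0B_h\ge m_h^\star$. So $\pi^0$ is a fallback, and (1) gives $\min_sV_1^\star(s)=r_0H$.

In general, the algorithm is told neither the floors nor the values of $\pi^0$.

### 4.2 Algorithm Design: ROFA-TV

The inputs are a policy $\pi^0$ and a cutoff $L\le H$. Let $\Pi_L$ be the set of policies that agree with $\pi^0$ after step $L$. The cutoff serves only to replace $H$ by $\bar H$ in the final bound. Put
$$\iota=\ln(12SAHK^4),\qquad b_n=H\sqrt{\iota/n},\qquad \epsilon=\min\{H,\ H^3\iota\sqrt{SA/K}\}.$$

**Monotone estimates.** We maintain an upper bound $\overline W$ on the best value in $\Pi_L$, an upper bound $\widetilde W$ on the value of $\pi^0$, and a lower bound $\underline W$ on the value of a safe policy. All three are zero at step $H+1$.

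A *window* for $(h,s,a)$ is a nonempty set $I$ of consecutive visits to that triple, identified with their episode numbers. For a sequence of functions $f=(f^j)$, let
$$\widehat{\mathcal T}_I[f]=R_h(s,a)+\max_{\eta\in[0,H]}\Big\{\frac1{|I|}\sum_{j\in I}\big(f^j(s_{h+1}^j)\wedge\eta\big)-\rho\eta\Big\}.$$
Each sample is scored by the function in use when it was drawn. With $I$ ranging over windows completed before episode $k$, set
$$\begin{aligned}
\overline Q_h^k(s,a)&=\min\big\{B_h,\ \min_I(\widehat{\mathcal T}_I[\overline W_{h+1}]+b_{|I|})\big\},\\
\widetilde Q_h^k(s,a)&=\min\big\{B_h,\ \min_I(\widehat{\mathcal T}_I[\widetilde W_{h+1}]+b_{|I|})\big\},\\
\underline Q_h^k(s,a)&=\max\big\{0,\ \max_I(\widehat{\mathcal T}_I[\underline W_{h+1}]-b_{|I|})\big\}.
\end{aligned}\tag{5}$$
Before the first visit, these equal $B_h$, $B_h$ and $0$.

**The safe policy.** Let $\widetilde W_h^k(s)=\sum_a\pi_h^0(a|s)\widetilde Q_h^k(s,a)$. Call $(h,s)$ *certified* if $h\le L$ and $\max_a\underline Q_h^k(s,a)\ge\widetilde W_h^k(s)$. The safe policy $\sigma^k$ is greedy for $\underline Q^k$ at certified pairs and follows $\pi^0$ elsewhere. Set
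$$\underline W_h^k(s)=\sum_a\sigma_h^k(a|s)\underline Q_h^k(s,a),\qquad g_h^k=(\widetilde W_h^k-\underline W_h^k)_+.\tag{6}$$

**The optimistic action.** For $h\le L$, let $\bar a_h^k(s)$ maximize $\overline Q_h^k(s,\cdot)$, and set
$$\overline W_h^k(s)=\overline Q_h^k(s,\bar a_h^k(s)),\qquad D_h^k(s)=(\overline Q_h^k-\underline Q_h^k)_+(s,\bar a_h^k(s)).\tag{7}$$
For $h>L$, set $\overline W_h^k=\widetilde W_h^k$ and $D_h^k=0$.

> **Algorithm 1: Randomized Optimism over a FAllback (ROFA-TV)**
>
> For $k=1,\dots,K$:
> 1. Compute the quantities in (5)–(7).
> 2. Draw $\xi_k$ uniformly from $(0,1]$, and set $\tau_k=\min\{H,\epsilon/\xi_k\}$.
> 3. At each $(h,s)$, let $\pi^k$ play $\bar a_h^k(s)$ if $Hg_h^k(s)<D_h^k(s)\le\tau_k$, and follow $\sigma^k$ otherwise.
> 4. Run $\pi^k$ and record the trajectory.

The test $D\le\tau_k$ limits the damage to the floor. The test $Hg<D$ makes the learner examine $\pi^0$ itself when uncertainty about $\pi^0$ blocks certification. A single threshold serves the whole episode, so a path is explored with a probability set by its largest width. Independent draws would multiply these probabilities along the path. The running time is polynomial in $S,A,H,K$.

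### 4.3 Theoretical Guarantees

**Proposition 4.2 (Low regret and safety at every state).** *For every $\pi\in\Pi_L$, both*
$$\sum_{k=1}^K\mathbb E\big[W_1^\pi(s_1)-W_1^{\pi^k}(s_1)\big]\qquad\text{and}\qquad\sum_{k=1}^K\mathbb E\max_{h,s}\big(W_h^{\pi^0}(s)-W_h^{\pi^k}(s)\big)_+$$
*are at most $CH^4\iota^2\sqrt{SAK}$.*

**Theorem 4.3 (Regret of ROFA-TV).** *Let $L=\min\{H,\lceil\rho^{-1}\ln K\rceil\}$. Run Algorithm 1 with cutoff $L$ on the model formed by the first $\min\{H,2L\}$ steps, and follow $\pi^0$ afterwards. For every RMDP and every $\pi^0$,*
$$\mathbb E[\mathrm{Regret}(K)]\le K\,\Gamma(\pi^0)+\widetilde O\big(\bar H^4\sqrt{SAK}\big).$$

Both results are proved in Appendix B.

**Corollary 4.4 (Exact price of support shift).** *For every family $\mathfrak M$,*
$$0\le\inf_{\rm ALG}\sup_{M\in\mathfrak M^+}\mathbb E[\mathrm{Regret}(K)]-K\,\Gamma^\star(\mathfrak M)\le\widetilde O\big(\bar H^4\sqrt{SAK}\big).$$
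*In particular, the minimax regret is $\widetilde O(\sqrt K)$ if $\mathfrak M$ has a common fallback, and linear in $K$ otherwise.*

*Proof.* Draw $\pi^0$ from a distribution within $1/K$ of the infimum defining $\Gamma^\star(\mathfrak M)$. Apply Theorems 3.1 and 4.3. ∎

Thus no start-free hypothesis weaker than a common fallback permits sublinear regret.

## 5 Extension: Learning a Fallback in Reachable Models

In a reachable model, the learner can first estimate a fallback and then pass it to ROFA-TV. This matches Theorem 3.3.

**Theorem 5.1 (Regret under reachability).** *Given $\lambda$, there is an algorithm such that every $\lambda$-reachable RMDP has*
$$\mathbb E[\mathrm{Regret}(K)]\le\widetilde O\Big(\Big(\frac{\kappa^2H^4SA}{\lambda}\Big)^{1/3}K^{2/3}+\mathrm{poly}(S,A,H,\rho^{-1},\lambda^{-1})\sqrt K\Big).$$

The proof is in Appendix C. For $1/H\le\rho\le1/2$, the leading term does not depend on $\rho$. So the benefit of a larger radius, which Lu et al. found under a vanishing minimal value, disappears in this class.

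## 6 Conclusions and Discussions

Under TV ambiguity, the part of the regret that interaction may be unable to remove is exactly the floor gap. A known fallback removes it and gives $\sqrt K$ regret. Reachability removes it only at cost $K^{2/3}$. We leave open the optimal power of $\bar H$ in Theorem 4.3, and whether Theorem 3.3 needs $A\ge S$.

## Appendix A. Proofs for the Hardness Results

### A.1 Proof of Theorem 3.1

Start at $o$. The observations do not depend on $M$. Hence neither does the law $\mu$ of $\pi^k$ for a uniformly random $k$. By (4), the expected regret is $K\,\mathbb E_\mu\Gamma_M(\pi)$, which proves the bound.

A common fallback gives $\Gamma^\star=0$. Conversely, suppose that $\Gamma^\star=0$. For any $M_1,\dots,M_n\in\mathfrak M$,
$$\inf_\pi\sum_i\Gamma_{M_i}(\pi)\le n\Gamma^\star=0.$$
The policy space is compact and each $\Gamma_M$ is continuous, so this infimum is attained. The closed sets $\{\Gamma_M=0\}$ therefore have the finite intersection property, and so they share a point. ∎

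### A.2 Proof of Proposition 3.2

Let $x_k=\pi_2^k(\text{invest}|u)$. At $(2,u)$, idling has trimmed value $(1+\gamma)/4$. Investing has trimmed value $\gamma$ in $M_+$ and $\gamma/4$ in $M_-$. Since $\lambda\le\gamma$,
$$W_1^\pi(o)=1+\lambda W_2^\pi(u)+(\gamma-\lambda)(1+\gamma).$$
By (4), episode $k$ costs at least $\lambda(1-x_k)/8$ in $M_+$. In $M_-$ we have $m_2^\star=(1+\gamma)/4$, so the episode costs at least $\rho x_k/4$.

Let $n=\mathbb E_-\sum_kx_k$. If $n\ge1/(4\lambda)$, the second alternative holds. Otherwise, couple the two runs until *invest* is first executed at $(2,u)$. This happens with probability at most $\lambda n$. Hence $\mathbb E_+\sum_kx_k\le n+K\lambda n\le K/2$, which gives the first alternative. ∎

### A.3 Proof of Theorem 3.3

**Construction.** The states are a corridor $s_1$, states $o$ and $z$, and $u_1,\dots,u_{S-3}$. The actions are $0,\dots,A-1$. Put
$$H_0=\lfloor H/2\rfloor,\qquad\ell=\lfloor\min\{H/6,1/(2\rho)\}\rfloor,\qquad J=\lfloor(H-H_0)/(3\ell)\rfloor.$$
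Then $\ell,J\ge1$, $\rho\ell\ge\kappa/12$, $J\ell\ge H/12$ and $\gamma^\ell\ge1/2$.

After step $H_0$ come $J$ consecutive blocks. Each has three phases, I, II and III, of $\ell$ steps each. Every action pays $1$ and leads to $o$, with the following exceptions.

- At the corridor, action $0$ pays $0$ and stays there. For each other state $s$, one nonzero action leads to $s$ with probability $\lambda$ and to $o$ otherwise.
- State $z$ stays at $z$ in phases II and III. It pays $0$ in phase III.
- State $u_i$ stays at $u_i$ in phase I. In phase II, action $0$ stays at $u_i$, except at the last step of the phase. Every other choice at $u_i$ in phase II is a *pull*, which leads to $z$ or $o$ with probability $1/2$ each.

A *cell* $\alpha$ is a pair consisting of a block and an index $i$. There are $N=(S-3)J$ cells. Each has $d=(A-1)\ell\ge3$ pulls with a nonzero action. In each cell, independently, one of these is chosen uniformly to be *good*. The good pull leads to $z$ with probability only $1/2-\Delta$, where $\Delta\le1/4$.

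Every such model is $\lambda$-reachable through the corridor. Let $\mathcal R$ be the expected regret averaged over the good pulls. We work with the deficits $\delta_h^\pi=B_h-W_h^\pi$, which vanish at $o$.

**Step 1: missing the good pulls lowers the floor.** Fix a block, let $t$ be the first step of its phase III, and put $v=\sum_{j=0}^{\ell-1}\gamma^j\ge\ell/2$. Then $\delta_t^\pi(z)=v$. A pull at step $j$ that reaches $z$ with probability $p\le1/2\le\gamma$ has deficit $p\gamma^{t-j-1}v$. Each step of waiting multiplies the deficit by $\gamma$.

Let $x_\alpha^\pi$ be the probability that $\pi$, started at $u_i$ at the beginning of phase II, makes the good pull. For $h$ in phase I,
$$\delta_h^\pi(u_i)=\gamma^{t-h-1}v\,(1/2-\Delta x_\alpha^\pi).$$
At these steps, the optimal deficit at every $u_i$ is this expression with $x_\alpha^\pi=1$, and it is zero at all other states. Also $\gamma^{t-h-1}v\ge\ell/8$. Hence
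$$m_h^\star-m_h^\pi\ge\frac{\ell\Delta}8\max_{\alpha\text{ in the block}}(1-x_\alpha^\pi).$$
Summing over phase I of all blocks gives
$$\Gamma(\pi)\ge\frac{\rho\ell^2J\Delta}{8N}\sum_\alpha(1-x_\alpha^\pi)\ge\frac{c\kappa H\Delta}N\sum_\alpha(1-x_\alpha^\pi).\tag{8}$$

**Step 2: pulls are expensive.** Let $y^\pi=\prod_{h<H_0}\pi_h(0|s_1)$ be the probability of being in the corridor at step $H_0$. For $h<H_0$, all optimal deficits vanish, and
$$\delta_h^\pi(s_1)\ge\pi_h(0|s_1)\big(1+\gamma\delta^\pi_{h+1}(s_1)\big).$$
Thus $\delta_h^\pi(s_1)\ge y^\pi\sum_{j=h}^{H_0-1}\gamma^{j-h}$. By (4), and by (1) with horizon $H_0-1$, the episode costs at least $(H_0-1)y^\pi\ge Hy^\pi/4$.

An episode contains at most one pull, and it contains one with probability at most $\lambda y^\pi$. If $N_\alpha$ is the total number of pulls made in cell $\alpha$, then
$$\sum_\alpha\mathbb EN_\alpha\le4\lambda\mathcal R/H.\tag{9}$$

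**Step 3: few pulls reveal little.** Fix an episode $k$ and a cell $\alpha$, and condition on the good pulls of the other cells. Put $n_0=d/(54\Delta^2)$. For each candidate pull $\theta$, let $X_\theta$ be the probability that $\pi^k$ makes that pull when started in the cell. Set $X_\theta=0$ instead if more than $n_0$ pulls were made in the cell before episode $k$. Then $\sum_\theta X_\theta\le1$.

Let $\mathbb P_0$ be the law of the interaction when the cell has no good pull. Let $\mathbb P_\theta$ be its law when $\theta$ is good only during the first $\lfloor n_0\rfloor$ pulls made in the cell. The mean of $X_\theta$ under $\mathbb P_\theta$ equals its mean when $\theta$ is always good.

Since $\mathrm{kl}(1/2,1/2-\Delta)\le3\Delta^2$, the chain rule gives $\sum_\theta\mathrm{KL}(\mathbb P_0\|\mathbb P_\theta)\le3\Delta^2n_0$. By the inequalities of Pinsker and Jensen,
$$\frac1d\sum_\theta\mathbb E_\theta X_\theta\le\frac1d+\sqrt{\frac{3\Delta^2n_0}{2d}}\le\frac12.$$
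Markov's inequality now gives $\mathbb Ex_\alpha^{\pi^k}\le1/2+\mathbb EN_\alpha/n_0$.

**Step 4: finishing the proof.** If $\mathcal R\le HNn_0/(16\lambda)$, then (9) shows that the average of $\mathbb Ex_\alpha^{\pi^k}$ over cells is at most $3/4$ for every $k$. In that case (8) gives $\mathcal R\ge c\kappa H\Delta K$. Since $Nd\ge cSAH$, in either case
$$\mathcal R\ge c\min\Big\{\frac{H^2SA}{\lambda\Delta^2},\ \kappa H\Delta K\Big\}.$$
Choose $\Delta=\frac14\min\{1,(HSA/(\lambda\kappa K))^{1/3}\}$. ∎

## Appendix B. Proofs for the Analysis of ROFA-TV

By induction, all estimates at step $h$ lie in $[0,B_h]$. The upper estimates are nonincreasing in $k$, and $\underline Q^k$ is nondecreasing. A certified pair therefore stays certified, and so $\underline W^k$ is also nondecreasing.

**The typical event.** Let $\mathcal E$ be the event that
$$\Big|\frac1{|I|}\sum_{j\in I}\big[f^j(s_{h+1}^j)\wedge\eta-P_h(f^j\wedge\eta)(s,a)\big]\Big|\le b_{|I|}$$
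for all triples $(h,s,a)$, all their windows $I$, all $\eta\in[0,H]$, and each $f\in\{\overline W_{h+1},\widetilde W_{h+1},\underline W_{h+1}\}$.

Each $f^j$ is determined before episode $j$. Fix $\eta$ and the first and last visit numbers of the window. By Azuma–Hoeffding, the average exceeds $H\sqrt{\iota/(2|I|)}$ in absolute value with probability at most $2e^{-\iota}$. The average is $1$-Lipschitz in $\eta$, so a grid of mesh $H/K$ suffices. A union bound gives $\mathbb P(\mathcal E^c)\le12SAHK^3e^{-\iota}=1/K$.

Suppose that a window $I$ starts in episode $j$ and ends before episode $k$. On $\mathcal E$, monotonicity and (2) give
$$\begin{aligned}
\mathcal T_h\overline W_{h+1}^k&\le\widehat{\mathcal T}_I[\overline W_{h+1}]+b_{|I|}\le\mathcal T_h\overline W_{h+1}^j+2b_{|I|},\\
\mathcal T_h\underline W_{h+1}^k&\ge\widehat{\mathcal T}_I[\underline W_{h+1}]-b_{|I|}\ge\mathcal T_h\underline W_{h+1}^j-2b_{|I|}.
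\end{aligned}\tag{10}$$
The first line also holds for $\widetilde W$.

**Residuals.** Define the following functions of $(s,a)$:
$$\begin{aligned}
w_h^k&=(\overline Q_h^k-\underline Q_h^k)_+,&y_h^k&=P_h(\overline W_{h+1}^k-\underline W_{h+1}^k)_+,\\
\tilde w_h^k&=(\widetilde Q_h^k-\underline Q_h^k)_+,&\tilde y_h^k&=P_hg_{h+1}^k,
\end{aligned}$$
$$\beta_h^k=\max\{0,\ w_h^k-(1+1/H)y_h^k,\ \tilde w_h^k-(1+1/H)\tilde y_h^k\}\in[0,H].$$
Let $X_k$ be the conditional mean of $\sum_h\beta_h^k(s_h^k,a_h^k)^2$ given the first $k-1$ episodes. This mean includes the draw of $\tau_k$.

### B.1 Key Lemmas

**Lemma B.1 (Optimism and safety).** *On $\mathcal E$, we have $\overline W_h^k\ge W_h^\pi$ for all $\pi\in\Pi_L$, and*
$$W_h^{\pi^k}\ge\max\{W_h^{\pi^0},\underline W_h^k\}-H\tau_k.$$

*Proof.* Drop the index $k$ from the estimates. By (10),
$$\overline Q_h\ge\mathcal T_h\overline W_{h+1},\qquad\widetilde Q_h\ge\mathcal T_h\widetilde W_{h+1},\qquad\underline Q_h\le\mathcal T_h\underline W_{h+1}.$$
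Backward induction gives $\widetilde W\ge W^{\pi^0}$, $\overline W\ge W^\pi$ for $\pi\in\Pi_L$, and $\underline W\le W^\sigma$.

At a certified pair, $W^\sigma\ge\underline W\ge\widetilde W\ge W^{\pi^0}$. At every other pair, $\sigma$ follows $\pi^0$. A second backward induction gives $W^\sigma\ge W^{\pi^0}$ everywhere.

Note that $\sigma\in\Pi_L$. Wherever line 3 of the algorithm selects $\bar a$,
$$W_h^\sigma(s)\le\overline Q_h(s,\bar a)\le\underline Q_h(s,\bar a)+\tau_k\le\mathcal T_hW_{h+1}^\sigma(s,\bar a)+\tau_k.$$
Elsewhere $\pi^k$ follows $\sigma$. Since $B_h=1+\gamma B_{h+1}$, induction yields $W_h^\sigma\le W_h^{\pi^k}+B_h\tau_k$. ∎

**Lemma B.2 (Sum of squared residuals).** $\sum_k\mathbb EX_k\le CSAH^4\iota^2$.

*Proof.* Work on $\mathcal E$ and fix $(h,s,a)$. Let $w_i,y_i$ be the values of $w_h^k(s,a),y_h^k(s,a)$ at its $i$th visit. The sequence $w_i\in[0,H]$ is nonincreasing. Apply (10) and (3) to the window of visits $i,\dots,i+n-1$. Whenever visit $i+n$ occurs,
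$$w_{i+n}\le y_i+4b_n.\tag{11}$$

Call $i$ *active* if $w_i>(1+1/H)y_i$, and put $r_i=w_i-y_i$. An active index satisfies $w_i\le(H+1)r_i$.

Fix $t=H2^{-j}$ with $j\ge1$, and consider the active indices with $t<r_i\le2t$. Put $n=\lceil64H^2\iota/t^2\rceil$, so that $4b_n\le t/2$. Cover these indices greedily by disjoint intervals $[i,i+n)$, each starting at one of them. By (11), every interval except possibly the last lowers $w$ by at least $t/2$. At the start of the first interval, $w\le2t(H+1)$. So there are at most $4H+5$ intervals, and these indices contribute at most
$$(4H+5)\,n\,(2t)^2\le CH^3\iota$$
to $\sum_ir_i^2$.

At most $\iota$ scales cover the range $(H/\sqrt K,H]$. Smaller values of $r_i$ contribute at most $H^2$ in total. Hence
$$\sum_i\big(w_i-(1+1/H)y_i\big)_+^2\le CH^3\iota^2.$$
The same argument applies to $\tilde w,\tilde y$. Now sum over the $SAH$ triples. The event $\mathcal E^c$ adds at most $H^3$ to the expectation. ∎

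**Lemma B.3 (Exploration by a shared threshold).** *In every episode,*
$$(\overline W_1^k-\underline W_1^k)_+(s_1)\le\epsilon+e^4H^3\iota\,X_k/\epsilon.$$

*Proof.* Condition on the first $k-1$ episodes and drop the index $k$. Let $\nu$ be the policy that the algorithm would execute if $\tau=H$. Put $\Phi_h=\max\{D_h,Hg_h\}$ and $\Phi_{H+1}=0$.

**Step 1: a recursion along $\nu$.** We first show that
$$(\overline W_h-\underline W_h)_+\le D_h+g_h\le(1+1/H)\Phi_h.\tag{12}$$
For $h>L$, the left side equals $g_h$. At a certified pair, $\underline W_h(s)\ge\underline Q_h(s,\bar a)$, so the left side is at most $D_h$. At an uncertified pair with $h\le L$, we have $\widetilde W_h(s)>\underline Q_h(s,\bar a)$. There $\overline W_h-\widetilde W_h\le D_h$ and $\widetilde W_h-\underline W_h\le g_h$. This proves (12).

Next,
$$\Phi_h(s)\le\sum_a\nu_h(a|s)\big[H\beta_h+(1+1/H)^2P_h\Phi_{h+1}\big](s,a).\tag{13}$$
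There are three cases.

- If $Hg_h(s)<D_h(s)$, then $\nu$ plays $\bar a$ and $\Phi_h(s)=w_h(s,\bar a)$. Use the definition of $\beta$, and (12) at step $h+1$.
- If $Hg_h(s)\ge D_h(s)$ and $g_h(s)>0$, the pair is uncertified and $\nu$ follows $\pi^0$. Here $\Phi_h(s)\le H\sum_a\pi_h^0(a|s)\tilde w_h(s,a)$. Use the definition of $\beta$, and $Hg_{h+1}\le\Phi_{h+1}$.
- Otherwise $\Phi_h(s)=0$.

Define
$$G_h(s)=e^2H\,\mathbb E^\nu\Big[\sum_{j\ge h}\beta_j(s_j,a_j)\,\Big|\,s_h=s\Big],\qquad G=G_1(s_1).$$
Unrolling (13) gives $(1+1/H)\Phi_h\le G_h$. In particular, $D_h\le G_h$, and by (12) it suffices to bound $G$. We may assume that $G>\epsilon$.

**Step 2: the largest width along a path.** For a trajectory, let $Z=\max\{\epsilon,\max_hD_h(s_h)\}\in[\epsilon,H]$. Under $\nu$, the process $G_h(s_h)$ is a nonnegative supermartingale. The maximal inequality gives $\mathbb P^\nu(Z>t)\le G/t$ for $t\ge\epsilon$. Since $H/\epsilon\le K$,
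$$\mathbb E^\nu Z\le\epsilon+G\ln(H/\epsilon)\le G\iota.$$

**Step 3: comparison with the executed policy.** Fix a trajectory. If $\tau\ge Z$, the executed policy agrees with $\nu$ at every pair on that trajectory. This event has probability $\epsilon/Z$. So the trajectory's actual probability is at least $\epsilon/Z$ times its probability under $\nu$, and
$$X\ge\epsilon\,\mathbb E^\nu\Big[Z^{-1}\sum_h\beta_h(s_h,a_h)^2\Big].$$
By Cauchy–Schwarz,
$$G^2\le e^4H^2\cdot H\,\mathbb E^\nu[Z]\cdot\mathbb E^\nu\Big[Z^{-1}\sum_h\beta_h(s_h,a_h)^2\Big]\le e^4H^3\,G\iota\,X/\epsilon.$$
Divide by $G$. ∎

### B.2 Proof of Proposition 4.2

If $\epsilon=H$, the claimed bound exceeds $HK$ and is trivial. So assume that $\epsilon=H^3\iota\sqrt{SA/K}$. We have $\mathbb E\tau_k=\epsilon(1+\ln(H/\epsilon))\le\epsilon\iota$. The event $\mathcal E^c$ contributes at most $H$ to either sum.

By Lemma B.1, the second sum is at most $KH\epsilon\iota+H$. By all three lemmas, the first sum is at most
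$$KH\epsilon\iota+H+K\epsilon+CH^7SA\iota^3/\epsilon.$$
Substituting $\epsilon$ proves both bounds. ∎

### B.3 Proof of Theorem 4.3

Let $H'=\min\{H,2L\}$, and let $U^\pi$ denote trimmed values in the model cut after step $H'$. If $L<H$, then $\gamma^L\le1/K$. Each backup contracts by $\gamma$, so for every policy $\pi$ and every $h\le L$,
$$0\le W_h^\pi-U_h^\pi\le\bar H/K.$$

Let $\pi'$ follow $\pi^\star$ through step $L$ and $\pi^0$ afterwards. The same contraction gives $W_1^\star-W_1^{\pi'}\le\bar H/K$. Therefore
$$W_1^\star-W_1^{\pi^k}\le U_1^{\pi'}-U_1^{\pi^k}+2\bar H/K.$$

For $h>L$ we have $m_h^{\pi^k}=m_h^{\pi^0}$. Hence
$$\Gamma(\pi^k)\le\Gamma(\pi^0)+\rho L\Big[\max_{h,s}\big(U_h^{\pi^0}(s)-U_h^{\pi^k}(s)\big)_++\bar H/K\Big].$$

Insert these two bounds into (4), sum over $k$, and apply Proposition 4.2 with horizon $H'$. The theorem follows because $\rho L\le1+\ln K$ and $H'\le2\bar H(1+\ln K)$. ∎

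## Appendix C. Proof of Theorem 5.1

Here $\iota=C\ln(SAHK)$, and all steps satisfy $h\ge2$. Put
$$n=\lceil(\lambda\kappa K)^{2/3}(HSA)^{1/3}\rceil,\qquad n_1=\lceil16H^2S\iota\rceil.$$
We charge $H$ for each exploration episode. If the exploration schedule below exceeds $K$ episodes, that charge already bounds the regret. So assume that it fits.

**Step 1: rollouts from any state.** Jin et al. (2020) prove the following for ordinary tabular MDPs. After $\mathrm{poly}(S,A,H,1/\varepsilon,\log(1/\delta))$ episodes, with probability at least $1-\delta$, one can compute an $\varepsilon$-optimal policy for every reward function with values in $[0,1]$.

Apply this with $\varepsilon=\lambda/2$, $\delta=1/K$ and indicator rewards. For each $(h,s)$, we obtain a policy that reaches it with probability at least $\lambda/2$.

To make a *rollout* of $\pi$ from $(h,s)$, run that policy before step $h$ and run $\pi$ from step $h$ on. Repeat until $s_h=s$, and keep only that episode's transitions from step $h$ on. If $\lceil4\lambda^{-1}\ln K\rceil$ attempts fail, stop exploring and return an arbitrary policy. Except with probability $2/K$, this procedure can be coupled to one with exact rollouts, which we now analyze.

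**Step 2: choosing the rollouts.** First collect $n_1$ transitions from every $(h,s,a)$. Then make $n$ further rollouts as follows. With $N_h(s,a)$ the current counts, let
$$\Lambda=\max_{h,s,\pi}\mathbb E^\pi\Big[\sum_{j\ge h}\frac1{N_j(s_j,a_j)}\,\Big|\,s_h=s\Big].$$
Each rollout uses a triple $(h,s,\pi)$ that maximizes this expression under the empirical kernel $\widehat P$.

View the transitions of each $(h,s,a)$ as an i.i.d. stream. Apply Hoeffding's inequality over subsets of states, and Bernstein's inequality over a grid of $\eta$. With probability at least $1-1/K$, for every triple and every count $N\le K$,
$$\begin{aligned}
D_{\rm TV}(\widehat P_h,P_h)&\le\sqrt{S\iota/N},\\
\sup_\eta\big|(\widehat P_h-P_h)(W_{h+1}^\star\wedge\eta)\big|&\le C\Big(\sqrt{\mathbb V_{P_h}[W_{h+1}^\star]\,\iota/N}+H\iota/N\Big).
\end{aligned}\tag{14}$$
Call this event $\mathcal E'$. On it, all TV errors are at most $1/(4H)$ during the $n$ rollouts.

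The expectations defining $\Lambda$ lie in $[0,\Lambda]$. Whenever the TV errors are at most $1/(4H)$, replacing $P$ by $\widehat P$ one step at a time changes each of them by at most $\Lambda/4$. The chosen rollout then has true expected sum at least $\Lambda/2$.

The realized sums over all rollouts total at most $SAH(1+\ln K)$, and $\Lambda$ never increases. Its final value therefore satisfies
$$\mathbb E[\Lambda\mathbf 1_{\mathcal E'}]\le2SAH(1+\ln K)/n.\tag{15}$$

**Step 3: the plug-in policy.** Let $\widehat W$ be the optimal trimmed value under $\widehat P$, and let $\hat\pi$ be a deterministic greedy policy for it. Work on $\mathcal E'$.

Every count satisfies $1/N\le\Lambda$, so all TV errors are at most $\zeta=\sqrt{S\iota\Lambda}$. By (2), changing $P$ to $\widehat P$ changes each backup by at most $H\zeta$. So $\widehat W$ is within $H^2\zeta$ of both $W^\star$ and $W^{\hat\pi}$. Together with (2) and (14), this gives, for either $\pi\in\{\pi^\star,\hat\pi\}$,
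$$\mathrm{err}_h:=\big|T_{\widehat P_h}\widehat W_{h+1}-T_{P_h}\widehat W_{h+1}\big|\le C\Big(\sqrt{\mathbb V_{P_h}[W_{h+1}^\pi]\,\iota/N_h}+H^2S\iota\Lambda\Big).$$

Use (3) to unroll $(W_h^\star-\widehat W_h)(s)$ along $\pi=\pi^\star$, and $(\widehat W_h-W_h^{\hat\pi})(s)$ along $\pi=\hat\pi$. Each is at most $\sum_{j\ge h}\mu_j\,\mathrm{err}_j$, where the measures $\mu_j$ are generated from $(h,s)$ by $\pi$ and admissible kernels. Thus $\mu_j$ has mass $\gamma^{j-h}$ and is dominated by the nominal law of $(s_j,a_j)$. In particular, $\sum_j\mu_j(1/N_j)\le\Lambda$.

For $p=P_j(\cdot|s,\pi_j(s))$ and any admissible $q$,
$$p\big[(W_{j+1}^\pi)^2\big]\le q\big[(W_{j+1}^\pi)^2\big]+\rho\bar H^2,\qquad pW_{j+1}^\pi\ge(W_j^\pi(s)-1)_+.$$
Since $\rho\bar H\le1$, it follows that
$$\mathbb V_p[W_{j+1}^\pi]\le q\big[(W_{j+1}^\pi)^2\big]-W_j^\pi(s)^2+3\bar H.$$
This telescopes against the measures $\mu_j$, giving $\sum_j\mu_j\mathbb V_{P_j}[W_{j+1}^\pi]\le3\bar H^2$. By Cauchy–Schwarz,
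$$\max_{h\ge2,\,s}\big(W_h^\star-W_h^{\hat\pi}\big)(s)\le C\big(\bar H\sqrt{\iota\Lambda}+H^3S\iota\Lambda\big).$$
The floor gap is at most $\rho H$ times this quantity. Using $\rho\bar H=\kappa$, (15) and Jensen's inequality, and including the failure events,
$$\mathbb E\,\Gamma(\hat\pi)\le\widetilde O\big(\kappa\sqrt{H^3SA/n}+H^5S^2A/n+H/K\big).$$

**Step 4: finishing the proof.** For the remaining episodes, apply Theorem 4.3 with $\pi^0=\hat\pi$. The two leading terms of the total regret are
$$\widetilde O\big(Hn/\lambda+K\kappa\sqrt{H^3SA/n}\big).$$
By the choice of $n$, they give the stated $K^{2/3}$ term. Every other term is $\widetilde O\big(\mathrm{poly}(S,A,H,\rho^{-1},\lambda^{-1})\sqrt K\big)$. ∎
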